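\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{\LARGE\bf Distributed Learning under Disturbances:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that try to maximise the sum of their utilities while observing only their own payoffs, which are subject to a random disturbance. The main theorem of Ramesh, Schmitt and Lygeros~\cite{RSL} asserts that the stochastically stable states of their learning rule are exactly the welfare-maximising ones. That statement cannot be proved as printed, because it is false, already in the first example of~\cite{RSL}. We give a short, self-contained argument that identifies the stable states of the rule whenever discontent spreads through the network. The same argument proves the printed conclusion in full, for every game, for the mood-broadcasting variant in~\cite{RSL}, provided that its coupling exponent exceeds the size of the disturbance. The proof balances probability flow across a cut. It uses no resistance trees and no classification of recurrence classes.
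\end{abstract}

\section{Introduction}

When a large system is hard to model, its components may have to find good actions from their own payoffs alone. Marden, Young and Pao~\cite{MYP} showed that this is possible with a rule in which each agent is either content or discontent. Motivated by freeway ramp metering, Ramesh, Schmitt and Lygeros~\cite{RSL} added a random disturbance and let content agents ignore payoff changes up to its size $\rho$. Their Theorem~4.2 states that, in every interdependent game, this rule selects exactly the welfare-maximising pairs of an action profile and a disturbance.

The tolerance has a side effect. An agent can accept its payoff under a disturbance that favours it, and then stay content while another agent waits for a different disturbance. The agents thus remember payoffs that never occur together. This refutes the theorem on the example used in~\cite{RSL} to illustrate it. In other games, the selected action profile is suboptimal under every disturbance.

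Our contribution is a short proof of two corrected forms of the theorem. The first keeps the rule and corrects the conclusion: the stable states maximise the sum of the \emph{remembered} payoffs, and so come within $n\rho$ of the optimal welfare with $n$ agents. Here we assume that discontent propagates. This property is inferred from interdependence in~\cite{RSL}. The inference is valid if $n=2$ or $\rho=0$, but we show that with three agents interdependence alone is insufficient even for the corrected conclusion. The second form keeps the printed conclusion, drops interdependence, and uses the variant of the rule in~\cite{RSL} in which moods are broadcast.

Both forms rest on one observation. Once the waiting time for an experiment is factored out, the process returns to general discontent at no cost, so the weight of a state is determined by a cheapest path to it. This replaces Young's tree theorem~\cite{Young93}, the list of recurrence classes, the table of resistances between them and the tree rearrangements of~\cite{RSL}. The case $\rho=0$ is a self-contained proof of the theorem of~\cite{MYP}.

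Rules with moods go back to~\cite{Young09,PY}, and the communication of moods to Menon and Baras~\cite{MB}. The analysis in~\cite{MYP} uses resistance trees, as do the recent papers~\cite{TLL,SM}. Two simple facts from those analyses are reused here: leaving a resting state takes an experiment, and each agent pays for its last acceptance (see (R1) and (R2) in~\cite{SM}). Subtracting exit costs along a path is the idea behind Ellison's modified coradius~\cite{Ellison}, and general methods for comparing stationary weights through paths are developed in~\cite{LM,BL}. Lemma~\ref{Lem:Flow} is an elementary instance of these ideas, and we claim no novelty for its statement. To our knowledge, the replay argument in Lemma~\ref{Lem:Replay}, the corrected theorem and the counterexamples are new.

Section~\ref{Sec:Form} sets out the model, and Section~\ref{Sec:Prelim} gives the one estimate on Markov chains that we need. Section~\ref{Sec:Main} contains the theorem, Section~\ref{Sec:Ex} the counterexamples and Section~\ref{Sec:Conc} our conclusions.

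\section{Problem Formulation}\label{Sec:Form}

We use the model of~\cite{RSL}. Each agent $i\in N=\{1,\dots,n\}$ has a finite set $\cA_i$ of at least two actions, and $\cA=\prod_i\cA_i$. The disturbances are i.i.d.\ with full support on a finite set $\mathbb{W}$. The utilities are $\cU_i:\cA\times\mathbb{W}\to[0,1)$. Put
\[
\cW(a,w)=\sum_{i\in N}\cU_i(a,w),\qquad
\cW^*=\max_{a,w}\cW(a,w),\qquad
\rho=\max_{i,a,w,w'}|\cU_i(a,w)-\cU_i(a,w')|.
\]
The state $[\bar a_i,\bar u_i,m_i]$ of agent $i$ consists of a baseline action, a baseline payoff and a mood, content ($\cC$) or discontent ($\cD$). All agents start discontent. Fix $c>n$ and $0<\eps<1$. A round of the \emph{basic rule} has two steps, with all random choices made independently.
\begin{enumerate}
\item A discontent agent plays a uniformly random action. A content agent plays $\bar a_i$ with probability $1-\eps^c$, and otherwise \emph{experiments} with a uniformly random different action. Agent $i$ then receives $u_i=\cU_i(a,w)$.
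\item A content agent with $a_i=\bar a_i$ and $|u_i-\bar u_i|\le\rho$ \emph{keeps} its state. Any other agent \emph{accepts} with probability $\eps^{1-u_i}$, moving to $[a_i,u_i,\cC]$, and otherwise \emph{rejects}, moving to $[a_i,u_i,\cD]$.
\end{enumerate}
The \emph{broadcast rule}~\cite[Eq.~(16)]{RSL} has a parameter $\beta>0$ and one more step.
\begin{enumerate}[start=3]
\item If some agent is now discontent, each content agent \emph{holds out}, that is, stays content, with probability $\eps^\beta$, and otherwise becomes discontent.
\end{enumerate}

\begin{remark}[The state space]
The baselines of a discontent agent are never used, so we erase them, as in~\cite{TLL}. This leaves the stationary probability of each all-content state unchanged, and merges the all-discontent states into one state $d$. As in~\cite{RSL}, the state space $\mathbb{Z}$ consists of the states reachable from $d$. The chain is irreducible, since it returns to $d$ whenever all content agents experiment and everyone rejects. Let $\mu=\mu^\eps$ be its stationary distribution. A state $z$ is \emph{stochastically stable}, or just \emph{stable}, if $\mu(z)\not\to0$ as $\eps\to0$.
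\end{remark}

\begin{definition}
A state is \emph{efficient} if, for some $\bar w\in\mathbb{W}$,
\begin{enumerate}[label=\roman*.,nosep]
\item $\cW(\bar a,\bar w)=\cW^*$;
\item $\bar u_i=\cU_i(\bar a,\bar w)$ for all $i$;
\item all agents are content.
\end{enumerate}
A state in $\mathbb{Z}$ is \emph{settled} if all agents are content and $|\cU_i(\bar a,w)-\bar u_i|\le\rho$ for all $i$ and $w$.
\end{definition}
An efficient state is reachable from $d$ in one round, and it is settled by the definition of $\rho$.

\begin{definition}\label{Def:Inter}
The game has \emph{margin} $\theta$ if, for all $a$, $w$ and $\emptyset\ne J\subsetneq N$, there are $i\notin J$, $a'_J$ and $w'$ with
$|\cU_i(a'_J,a_{-J},w')-\cU_i(a,w)|>\theta$.
It is \emph{interdependent} if it has margin $\rho$.
\end{definition}

In these terms, Theorem~4.2 of~\cite{RSL} claims that, for an interdependent game under the basic rule,
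\begin{equation}\label{Eq:Claim}
\text{a state is stable if and only if it is efficient.}
\end{equation}
The same is asserted there, without proof, for the broadcast rule. The proof of Lemma~4.3 in~\cite{RSL} relies on the following property.

\begin{definition}
\emph{Discontent propagates} if, in every state of $\mathbb{Z}$ whose set $J$ of discontent agents satisfies $\emptyset\neq J\subsetneq N$, there are $i\notin J$, $a_J$ and $w$ with
$|\cU_i(a_J,\bar a_{-J},w)-\bar u_i|>\rho$.
\end{definition}

\section{Preliminaries}\label{Sec:Prelim}

Write $f\lesssim g$ if $f\le Kg$ for a constant $K$ and all small $\eps$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

Consider a finite irreducible chain depending on $\eps$, with stationary distribution $\mu$. Represent its moves between distinct states by the edges of a fixed finite directed graph, with parallel edges allowed. Suppose that each edge $e$ leaving a state $x$ has probability
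\begin{equation}\label{Eq:Cost}
p(e)\asymp\eps^{h(x)+q(e)},\qquad h(x)\ge0,\quad q(e)\ge0 .
\end{equation}
We call $q(e)$ the \emph{cost} of $e$, and add costs along paths. Put $\nu(x)=\eps^{h(x)}\mu(x)$. The \emph{flow} along $e$ is $\mu(x)p(e)\asymp\nu(x)\eps^{q(e)}$. By stationarity, the flow into any set of states equals the flow out of it. The flow out of a single state $y$ is $\lesssim\nu(y)$, so the same bound holds on each edge entering $y$. Applying this edge by edge gives
\begin{equation}\label{Eq:Path}
\nu(y)\gtrsim\eps^{q}\,\nu(x)\qquad\text{if there is a path of cost $q$ from $x$ to $y$.}
\end{equation}

\begin{lemma}\label{Lem:Flow}
Fix a state $d$, and let $R(z)$ be the least cost of a path from $d$ to $z$, with $R(d)=0$. If every state has a path of cost zero to $d$, then $\mu(z)\asymp\nu(d)\,\eps^{R(z)-h(z)}$ for all $z$.
\end{lemma}

All lemmas are proved in Appendix~\ref{App:Lemmas}.

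\section{Learning Efficient and Nearly Efficient Solutions}\label{Sec:Main}

We state the theorem, check that Lemma~\ref{Lem:Flow} applies to both rules, and then evaluate $R$.

\subsection{Main Result}

\begin{theorem}\label{Thm:Main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under the basic rule, suppose that discontent propagates. Then a state is stable if and only if it is settled and maximises $\sum_i\bar u_i$ among the settled states. Such a state satisfies
\[
\cW(\bar a,w)\ge\cW^*-n\rho\ \text{ for every }w,\qquad
\cW(\bar a,w)\ge\cW^*-(n-1)\rho\ \text{ for some }w .
\]
If $\rho=0$, the stable states are exactly the efficient ones.
\item Under the broadcast rule with $\beta>\rho$, in any game, a state is stable if and only if it is efficient.
\end{enumerate}
\end{theorem}

The next two lemmas are not needed for the proof. They say when the hypothesis of~(a) holds, and that condition~iii is necessary for stability even without it.

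\begin{lemma}\label{Lem:Prop}
Discontent propagates if the game has margin $2\rho$. It also propagates if the game is interdependent and either $\rho=0$ or $n=2$.
\end{lemma}

\begin{lemma}\label{Lem:Content}
Under the basic rule, in any game, every stable state is settled.
\end{lemma}

\subsection{Returning to Discontent}

The edges of our graph are the rounds that change the state. A round is specified by its starting state, the actions, the disturbance and the agents' decisions. Its probability is $\asymp\eps^r$, where $r$ is the sum of the following charges:
\[
c\ \text{ per experiment},\qquad
1-u\ \text{ per acceptance of a payoff }u,\qquad
\beta\ \text{ per hold-out}.
\]
All other factors have positive limits, because $u<1$ and $\beta>0$.

Set $h(z)=c$ if $z$ is settled, and $h(z)=0$ otherwise. A settled state can be left only if someone experiments. Hence~\eqref{Eq:Cost} holds, and \emph{the cost of a round is the sum of its charges, with one experiment free if it starts in a settled state}.

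\begin{lemma}\label{Lem:Return}
Every state has a path of cost zero to $d$, under the basic rule if discontent propagates, and under the broadcast rule for every $\beta>0$.
\end{lemma}

\subsection{Costs and Paths}

\begin{lemma}\label{Lem:Replay}
For $z\in\mathbb{Z}$, let $V(z)=\sum_{i:\,m_i=\cC}(1-\bar u_i)$. Then $R(z)\ge V(z)$ under both rules, and $R(z)=V(z)$ under the basic rule.
\end{lemma}

\begin{lemma}\label{Lem:Broadcast}
Under the broadcast rule with $\beta>\rho$, every all-content state $z$ has $R(z)\ge n-\cW^*$, with equality if and only if $z$ is efficient.
\end{lemma}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Since $\mu$ has total mass one, Lemmas~\ref{Lem:Flow} and~\ref{Lem:Return} show that the stable states are the minimisers of $R-h$. A state that is not settled has $R-h\ge0$. An efficient state is settled and is reached from $d$ in one round of cost $n-\cW^*<c$, so it has $R-h<0$. Thus, whenever Lemma~\ref{Lem:Return} applies,
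\begin{equation}\label{Eq:Stable}
\text{the stable states are the settled states with the least value of $R$.}
\end{equation}
Part~(b) now follows from Lemma~\ref{Lem:Broadcast}, and the characterisation in~(a) from Lemma~\ref{Lem:Replay}.

For the rest of~(a), let $z$ be stable. Comparison with an efficient state gives $\sum_i\bar u_i\ge\cW^*$. Also $\cU_i(\bar a,w)\ge\bar u_i-\rho$ for all $i$ and $w$, and summing gives the first bound. In the last round of a path from $d$ to $z$, the profile $\bar a$ is played and some agent $i$ accepts. For the disturbance $w$ of that round, $\cU_i(\bar a,w)=\bar u_i$, which gives the second bound. If $\rho=0$, a settled state has $\bar u_i=\cU_i(\bar a,w)$ for all $i$ and $w$, so the maximisers of $\sum_i\bar u_i$ are the efficient states.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{Lem:Replay} makes the state space in~(a) explicit. It consists of the states that can be built from $d$ in at most $n$ rounds, with no experiments and at most one acceptance per agent.
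\end{remark}

\section{Examples}\label{Sec:Ex}

The first two examples refute~\eqref{Eq:Claim}, through conditions~ii and~i respectively. The third shows that propagation cannot be replaced by interdependence in Theorem~\ref{Thm:Main}(a).

\begin{example}\label{Ex:Source}
This is Example~1 of~\cite{RSL}. There are two agents, and $\mathbb{W}=\{0,1\}$. The table lists $(u_1,u_2)$ for $w=0$. For $w=1$ the two payoffs are exchanged.
\[
\begin{array}{c|ccc}
 & a_1=0 & a_1=1 & a_1=2\\\hline
a_2=0 & (0.30,\,0.40) & (0.60,\,0.50) & (0.65,\,0.55)\\
a_2=1 & (0.20,\,0.10) & (0.80,\,0.90) & (0.75,\,0.85)
\end{array}
\]
Here $\rho=0.1$ and $\cW^*=1.7$. With a suitable disturbance, either agent can always shift the other's payoff by at least $0.2$. So the game is interdependent, and discontent propagates by Lemma~\ref{Lem:Prop}.

Starting from $d$, let $(1,1)$ be played twice. In the first round $w=1$, agent~1 accepts $0.9$ and agent~2 rejects. In the second round $w=0$, agent~1 receives $0.8$ and keeps its state, and agent~2 accepts $0.9$. The result is the settled state
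\[
z^*=\{[1,0.9,\cC],[1,0.9,\cC]\}.
\]
It is the only state with $\bar u_1+\bar u_2\ge1.8$, so by Theorem~\ref{Thm:Main}(a) it is the only stable state of the basic rule. It is not efficient, since no disturbance pays $0.9$ to both agents. Both directions of~\eqref{Eq:Claim} therefore fail. The resistance calculation in~\cite[Appendix~B]{RSL} overlooks paths like this one, on which agents become content in different rounds. The simulation in~\cite{RSL} lowers $\eps$ geometrically, so it does not sample the stationary distribution.

Under the broadcast rule the same path costs $0.2+\beta$, whereas efficient states have $R\ge0.3$ by Lemma~\ref{Lem:Replay}. If $0<\beta\le\rho$, then by~\eqref{Eq:Stable} the state $z^*$ is stable whenever an efficient state is. So~\eqref{Eq:Claim} fails again, and the condition $\beta>\rho$ in Theorem~\ref{Thm:Main}(b) is sharp.
\end{example}

\begin{example}\label{Ex:Wrong}
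Let $n\ge2$, $\cA_i=\{0,1\}$, $\mathbb{W}=N$ and $0<\delta<(n-1)/(10n)$. At the profile $\mathbf 1=(1,\dots,1)$, agent $i$ receives $0.9$ if $w=i$ and $0.8$ otherwise. At $\mathbf 0$, everyone receives $0.9-\delta$. At any other profile, everyone receives $0.3$ if the number of ones is odd and $0$ if it is even.

Here $\rho=0.1$. Changing one action changes every payoff by at least $0.3$, so the game has margin $2\rho$. As in Example~\ref{Ex:Source}, the agents can accept $0.9$ one after another while $\mathbf 1$ is played. By Theorem~\ref{Thm:Main}(a), the resulting settled state is the only stable state of the basic rule. Yet, for every $w$,
\[
\cW^*-\cW(\mathbf 1,w)=(n-1)\rho-n\delta>0 .
\]
The rule thus selects a profile that is worse than $\mathbf 0$ under every disturbance. Letting $\delta\to0$ shows that the constant $n-1$ in Theorem~\ref{Thm:Main}(a) is best possible.
\end{example}

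\begin{example}\label{Ex:Trap}
Let $n=3$, $\cA_i=\{0,1\}$ and $\mathbb{W}=N$, with payoffs as follows.
\[
\begin{array}{c|l}
\text{number of zeros in }a & \cU_i(a,w)\\\hline
0 & 0.98\text{ if }w=i,\text{ and }0.88\text{ otherwise}\\
1 & 0\text{ if }a_i=0,\text{ and }0.99\text{ otherwise}\\
2 & 0.5\\
3 & 0.99
\end{array}
\]
The state $z^\circ$ in which every agent is in $[0,0.99,\cC]$ is efficient, and it also maximises $\sum_i\bar u_i$. Appendix~\ref{App:Trap} shows that the game is interdependent, but that $z^\circ$ is not stable under the basic rule.
\end{example}

\section{Conclusions}\label{Sec:Conc}

When discontent spreads, the stable states of these rules are determined by cheapest paths from the all-discontent state. The basic rule of~\cite{RSL} maximises remembered payoffs rather than welfare, so the theorem printed there is false. Its practical consequence, a welfare loss of at most $n\rho$, remains valid when discontent propagates. Broadcasting moods with $\beta>\rho$ makes waiting for a better disturbance cost more than it gains, and restores the exact conclusion in every game. We leave open a description of the stable states of the basic rule when discontent does not propagate.

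\appendix

\section{Proof of Lemmas}\label{App:Lemmas}

Theorem~\ref{Thm:Main}(a) uses the first three proofs, and part~(b) uses the first, second and fourth.

\begin{proof}[Proof of Lemma~\ref{Lem:Flow}]
We must show that $\nu(z)\asymp\nu(d)\eps^{R(z)}$. The lower bound is~\eqref{Eq:Path}. For the upper bound, use induction over the finitely many values of $R$. If $R(z)=0$, apply~\eqref{Eq:Path} to a zero-cost path from $z$ to $d$.

Otherwise let $H=\{y:R(y)\ge R(z)\}$, which contains $z$ but not $d$. A zero-cost path from $z$ to $d$ has an edge leaving $H$, and by~\eqref{Eq:Path} that edge carries flow $\gtrsim\nu(z)$. An edge $e$ from $x\notin H$ to $y\in H$ has $R(x)<R(z)$ and $R(x)+q(e)\ge R(y)\ge R(z)$. By induction, its flow is $\lesssim\nu(d)\eps^{R(x)+q(e)}\le\nu(d)\eps^{R(z)}$. The flows into and out of $H$ are equal, so $\nu(z)\lesssim\nu(d)\eps^{R(z)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Return}]
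It suffices to find, from each $z\ne d$, a round of cost zero that reduces the number of content agents. Let nobody accept or hold out. If $z$ is settled, use the free experiment. If $z$ is all-content but not settled, choose a disturbance that takes some payoff more than $\rho$ from its baseline. If $z$ has both moods, use propagation under the basic rule, and step~3 under the broadcast rule.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Replay}]
Take any path from $d$ to $z$. For each agent $i$ that is content in $z$, let $t_i$ be the last round in which it accepts. It acquires its final baselines $(\bar a_i,\bar u_i)$ in that round and keeps its state in every later round. These acceptances alone cost $V(z)$, so $R(z)\ge V(z)$.

Under the basic rule, start again from $d$ and replay only the rounds that occur among the $t_i$, in order, with the same action profiles and disturbances. Let agent $i$ reject before $t_i$ and accept at $t_i$, and let the agents that are discontent in $z$ always reject. This is a valid path. Up to round $t_i$, agent $i$ is discontent and may play any action. Afterwards it has the same baselines, actions and payoffs as on the original path, so it keeps its state. The new path ends at $z$, contains no experiment, and costs $V(z)$.
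\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Broadcast}]
Take any path from $d$ to $z$. Let $y$ be its first all-content state, entered in a round with profile $a$ and disturbance $w$. An agent that accepts in this round pays $1-\cU_i(a,w)$. An agent that keeps its state accepted its baseline $\bar u_i\le\cU_i(a,w)+\rho$ in an earlier round. That earlier round did not end with everyone content, so the agent also held out. It has therefore paid at least $1-\cU_i(a,w)+\beta-\rho$. If $k$ agents are of this second kind, the path up to $y$ costs at least
\[
n-\cW(a,w)+k(\beta-\rho)\ \ge\ n-\cW^* .
\]
If $z\ne y$, some agent accepts later, at a positive cost. A total cost of $n-\cW^*$ thus forces $k=0$, $\cW(a,w)=\cW^*$ and $z=y$, so $z$ is efficient. Conversely, an efficient state is reached from $d$ in one round of cost $n-\cW^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Prop}]
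Consider a state whose set $J$ of discontent agents is nonempty and proper. With margin $2\rho$, some $i\notin J$ has two payoffs of the form $\cU_i(a_J,\bar a_{-J},w)$ that differ by more than $2\rho$. One of them differs from $\bar u_i$ by more than $\rho$. This also covers interdependent games with $\rho=0$. If $n=2$, the only content agent $i$ has $\bar u_i=\cU_i(a,w)$ for some $(a,w)$ with $a_i=\bar a_i$. Apply Definition~\ref{Def:Inter} to this pair.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Content}]
Suppose that $x$ is not settled. For as long as possible, follow rounds with no experiments and no acceptances in which some content agent rejects. These rounds cost nothing. They end in a state that has a discontent agent, and in which no disturbance and no actions of the discontent agents take a content agent's payoff more than $\rho$ from its baseline. Now let all discontent agents accept in one round. The resulting state $z$ is settled, and the whole path costs at most $n$. By~\eqref{Eq:Path}, $\eps^c\ge\nu(z)\gtrsim\eps^n\mu(x)$, so $\mu(x)\to0$.
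\end{proof}

\section{Calculations for Example~\ref{Ex:Trap}}\label{App:Trap}

Here $\rho=0.1$. We first check interdependence. Unless $J=\{k\}$ and both other agents play $1$, the set $J$ can move play into or out of the profiles with exactly two zeros. This changes every payoff by at least $0.38$. In the remaining case, a switch by $k$ moves the payoff of some $i\ne k$ between $0.88$ and $0.99$: take $i\notin\{k,w\}$ if $a_k=1$, and take $w'\ne i$ if $a_k=0$.

Let $z$ be the settled state in which every agent is in $[1,0.98,\cC]$. It is reached by letting the agents accept in turn. Let $y_k$ be $z$ with agent $k$ made discontent, and put $T=\{z,y_1,y_2,y_3\}$. Whatever $k$ plays in $y_k$, the other two agents receive $0.88$, $0.98$ or $0.99$ unless they experiment, so they keep their states. Hence discontent does not propagate. In fact $y_k$ is absorbing at $\eps=0$, contrary to Lemma~4.3 of~\cite{RSL}.

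Accepting $0.98$ leads from $y_k$ to $z$, so~\eqref{Eq:Path} gives $\mu(y_k)\lesssim\eps^{c-0.02}$. Leaving $T$ from $z$ requires two experiments, or one experiment and the acceptance of the payoff $0$. Leaving $T$ from $y_k$ requires an experiment, or the acceptance of $0.88$ or $0$. The flow out of $T$ is therefore
\[
\lesssim\ \eps^{c+1}+\eps^{0.12}\,\eps^{c-0.02}\ \lesssim\ \eps^{c+0.1}.
\]
The path from $d$ on which agents~1 and~2 accept $0.98$ in turn enters $T$ at cost $0.04$. By~\eqref{Eq:Path}, the flow into $T$ is $\gtrsim\eps^{0.04}\mu(d)$. Hence $\mu(d)\lesssim\eps^{c+0.06}$.

Finally, one experiment at $z^\circ$ gives everyone the payoff $0.5$, and all may then reject. This is an edge of cost zero from $z^\circ$ to $d$, so $\eps^c\mu(z^\circ)\lesssim\mu(d)$ by~\eqref{Eq:Path}. It follows that $\mu(z^\circ)\lesssim\eps^{0.06}\to0$.

\end{document}
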